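# The Price of Fixed Precision in Ranking & Selection: It Depends on Which Precision Is Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economics of selection (EoS) procedures minimize sampling cost plus the opportunity cost of the selection. Chick, Li, and Hong (2026) argue that they are neither fixed-precision nor fixed-budget procedures. We ask how much is lost by using an optimally tuned fixed-precision procedure instead, and we answer in the Bayesian diffusion model with any fixed number of alternatives. With normal priors and a small cost $c$ per observation, the optimal total cost has order $c^{2/3}$. A target for the posterior expected opportunity cost can attain only order $c^{1/2}$, whatever the allocation rule, which is no better than a fixed budget. A target for the probability of good selection attains $c^{2/3}\log^{1/3}(1/c)$. A target for the $p$th posterior moment of the opportunity cost, $p\ge1$, attains the optimal order if and only if $p>2$. With arbitrary priors, no measure of precision stays within a constant factor of the optimum. Even if the loss function and a budget cap are tailored to the prior, the worst-case factor has exact order $\log(1/v)/\log\log(1/v)$, where $v$ is the optimal cost in natural units.

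**Key words:** ranking and selection; economics of selection; expected opportunity cost; probability of good selection; Bayesian stopping rules

## 1. Introduction

Ranking and selection (R&S) procedures sample from several alternatives in order to choose one with a large mean. Many Bayesian procedures stop when a posterior measure of selection quality reaches a target. The usual measures are the expected opportunity cost (EOC) and the probability of good selection (PGS); see Branke, Chick, and Schmidt (2007) and Eckman and Henderson (2022). The EOC rule is also used in A/B testing (Stucchio 2015, Schultzberg and Frånberg 2026). Economics of selection (EoS) procedures have no target, and stop when further information is not worth its cost (Chernoff 1961, Chick and Frazier 2012).

Chick, Li, and Hong (2026) propose EoS as a third class, alongside fixed precision and fixed budget. They observe that, in Chernoff's problem, neither the posterior error probability nor the posterior EOC is constant on the optimal stopping boundary. So the procedures differ. It remains possible that a well-chosen precision target recovers most of the economic value. We ask: *how much more does the best fixed-precision procedure cost than the best EoS procedure?*

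Classical results suggest that the difference is small. When the hypotheses are separated by an indifference zone, stopping once the posterior expected loss falls below a multiple of $c$ is asymptotically Bayes as $c\downarrow0$ (Schwarz 1962, Kiefer and Sacks 1963, Lorden 1967). These are the closest earlier results. They do not cover the standard R&S model, where the best two means can be arbitrarily close.

For two alternatives without separation, the optimal sequential cost has order $c^{2/3}$ (Chernoff 1961, Bickel and Yahav 1972; see also Lai 1988), and the best fixed sample size costs order $c^{1/2}$ (DeGroot 1970). Komiyama et al. (2024) and Jang, Komiyama, and Yamazaki (2024) show that near ties govern Bayesian best arm identification, an idea that we use throughout. Harding and Kandasamy (2025) study frequentist total costs and compare with fixed-confidence procedures numerically. Ma and Tzamos (2023) approximate optimal stopping within a constant factor for a given stream of information, but their rules use the history of posterior losses rather than a fixed target. We know of no work that determines the total cost of optimally tuned posterior targets without separation.

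Section 2 defines the procedures. Section 3 treats normal priors. There the EOC target, although stated in money, is polynomially worse than a PGS target, and a third-moment target has the optimal order. Section 4 finds the worst-case price over all priors, first for the EOC target and then for the best possible measure of precision. Section 5 discusses implications and limits. The Appendix contains all proofs.

## 2. Procedures and Their Expected Total Costs

There are $k\ge2$ alternatives. Their means $\theta=(\theta_1,\dots,\theta_k)$ have a prior with finite first moment, and their sampling variances $\sigma_i^2>0$ are known. We use the diffusion model, in which sample sizes are continuous. An allocation rule chooses adapted fractions $a_{i,t}\ge0$ that sum to one, and we observe
$$dX_{i,t}=a_{i,t}\theta_i\,dt+\sigma_i\sqrt{a_{i,t}}\,dW_{i,t},$$
where the $W_i$ are independent Brownian motions. *Equal allocation* samples all alternatives with unknown means at the same rate. We write $\mathrm E_t$ and $\mathrm P_t$ for posterior expectation and probability after $t$ observations in total.

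### 2.1. Economics of Selection and Fixed-Budget Procedures

A procedure consists of an allocation rule, an almost surely finite stopping time $\tau$, and a selection $D$. Let $\mathrm{OC}_i=\max_j\theta_j-\theta_i$. The expected total cost is
$$R=c\,\mathrm E\tau+\mathrm{EOC},\qquad \mathrm{EOC}=\mathrm E[\mathrm{OC}_D].$$
The EoS value $V$ is the infimum of $R$ over all procedures. The fixed-budget value $V_{\rm bud}$ is the infimum over procedures with deterministic $\tau$.

### 2.2. Fixed-Precision Procedures

A measure of precision is a loss function $\ell(\theta,i)\ge0$ that vanishes when $i$ is best. We absorb the target into $\ell$, and call alternative $i$ *certified* at time $t$ if $\mathrm E_t\,\ell(\theta,i)\le1$. A *leader* is an alternative with the largest posterior mean.

A *fixed-precision procedure* selects a certified alternative, and stops no later than the first time a leader is certified. This class includes the usual *leader rule*, which waits until a leader is certified and selects it. It also includes the cheapest way to deliver the guarantee, which stops as soon as any alternative is certified. A *capped* fixed-precision procedure obeys the same requirements before a deterministic time $T$. If it reaches $T$, it stops and may select any alternative.

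The main examples are the *moment guarantee*
$$\mathrm E_\tau[\mathrm{OC}_D^{\,p}]\le\eta^p,\qquad p\ge1,\ \eta>0,\tag{1}$$
which is the EOC guarantee when $p=1$, and the *PGS guarantee*
$$\mathrm P_\tau(\mathrm{OC}_D>\delta)\le\alpha,\qquad\delta\ge0,\ 0<\alpha<1.\tag{2}$$

**Remark 1.** These guarantees hold conditionally on the data. If only the prior average EOC is constrained, there is no price to study: an optimal EoS procedure minimizes $\mathrm E\tau$ among procedures whose EOC is no larger than its own.

## 3. The Price of Fixed Precision with Normal Priors

Suppose that the prior is normal with a nonsingular covariance matrix. We also allow $\theta_k$ to be a known standard, with a nonsingular normal prior for the other means. With $k=2$, this is the diffusion form of the running example of Chick, Li, and Hong (2026).

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. In this section, $C$ may depend on $k$, $p$, the prior, and the variances. It does not depend on $c$, the targets, or the procedure. Let $L=\log(1/c)$. Table 1 summarizes the results.

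**Table 1.** Optimized expected total cost as $c\downarrow0$. The fixed-precision rows use equal allocation.

| Stopping criterion | Order of cost |
|---|---|
| Fixed budget | $c^{1/2}$ |
| EOC guarantee | $c^{1/2}$ |
| Moment guarantee, $1<p<2$ | $c^{p/(p+1)}L^{(p-1)/(p+1)}$ |
| Moment guarantee, $p=2$ | $c^{2/3}L^{2/3}$ |
| PGS guarantee, or EOC guarantee with a cap | $c^{2/3}L^{1/3}$ |
| Moment guarantee, $p>2$ | $c^{2/3}$ |
| Economics of selection | $c^{2/3}$ |

### 3.1. Guarantees for a Moment of the Opportunity Cost

We first evaluate the two parts of the total cost for a given target.

**Proposition 1 (Sample size and opportunity cost).** *Fix $p\ge1$ and let $\lambda=\log(1/\eta)$. For small $\eta$, every fixed-precision procedure for (1) with equal allocation satisfies*
$$\mathrm E\tau\asymp\frac1\eta,\qquad \mathrm{EOC}\asymp e_p(\eta):=\begin{cases}\eta^p\lambda^{p-1},&1\le p<2,\\ \eta^2\lambda^2,&p=2,\\ \eta^2,&p>2.\end{cases}$$
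*With any allocation rule, $\mathrm E\tau\gtrsim1/\eta$ and $\eta^p\lambda^{p-1}\lesssim\mathrm{EOC}\lesssim e_p(\eta)$.*

The proof is in Appendix A.2. Informally, the best two means are within $\eta$ of each other with probability of order $\eta$, and then about $\eta^{-2}$ observations are needed. If instead their gap is $x\gg\eta$, the procedure stops with a posterior EOC of about $\eta(\eta/x)^{p-1}$, up to logarithms. For $p=1$ it therefore accepts the full loss $\eta$ even on easy configurations, where that loss would be cheap to remove. The loss is integrable over large gaps exactly when $p>2$.

Let $V_p$ be the infimum of $R$ over $\eta$ and over fixed-precision procedures for (1) with equal allocation.

**Theorem 2 (Price of a moment guarantee).** *As $c\downarrow0$, we have $V\asymp c^{2/3}$, $V_{\rm bud}\asymp c^{1/2}$, and*
$$V_p\asymp\begin{cases}c^{p/(p+1)}L^{(p-1)/(p+1)},&1\le p<2,\\ c^{2/3}L^{2/3},&p=2,\\ c^{2/3},&p>2.\end{cases}$$
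*For $p\ne2$, optimizing the allocation rule does not change the order. For $p=2$, every allocation rule costs at least a constant times $c^{2/3}L^{1/3}$. Thus a moment guarantee can attain the order of the EoS optimum if and only if $p>2$.*

The choice $p=3$ gives a target that is linear in the sampling cost and does not involve the prior. Let $\sigma=\max_i\sigma_i$.

**Procedure FP$_3$:**

1. **Allocation rule.** Use equal allocation.
2. **Stopping rule.** Stop when a leader $i$ satisfies $\mathrm E_t[\mathrm{OC}_i^3]\le c\sigma^2$.
3. **Selection rule.** Select that leader.

By Proposition 1, this procedure costs $O(V)$. The same holds for any cheaper procedure with the same guarantee. For one alternative against the standard $0$, with posterior mean $m$ and standard deviation $s$, the stopping rule is
$$s^3\left[(z^2+2)\phi(z)-z(z^2+3)\Phi(-z)\right]\le c\sigma^2,\qquad z=|m|/s.$$

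### 3.2. Does an Indifference Zone or a Budget Cap Help?

The EOC guarantee has one parameter, which must both limit the time spent on near ties and limit the loss on easy configurations. An indifference zone or a cap separates these two tasks. With equal allocation, let $V_{\rm PGS}$ be the infimum of $R$ over fixed-precision procedures for (2) and over $(\delta,\alpha)$. Let $V_{\rm cap}$ be the corresponding infimum for capped procedures with the EOC guarantee, over $(\eta,T)$.

**Theorem 3 (Price with two tuning parameters).** *As $c\downarrow0$,*
$$V_{\rm PGS}\asymp V_{\rm cap}\asymp c^{2/3}L^{1/3}.$$

The proof is in Appendix A.3. Either device removes the polynomial loss, but both leave an unbounded factor. The best PGS rule is cheaper than the best uncapped EOC rule by a factor of order $c^{-1/6}L^{-1/3}$, even though the objective measures selection quality by EOC.

## 4. The Price of Fixed Precision with Arbitrary Priors

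We now allow any prior with finite first moment. The natural unit of money is $\Delta=(c\sigma^2)^{1/3}$, and the natural unit of sample size is $\Delta/c$. We use these units, so that $c=\sigma=1$. In this section, constants depend only on $k$. One unit of equally allocated sampling costs $O(1)$ in total under every prior, so we consider priors for which $V$ is small.

### 4.1. The EOC Guarantee

**Proposition 4 (Worst-case price of an EOC guarantee).** *For all sufficiently small $v>0$:*

(i) *For every prior with $V\le v$, some fixed-precision procedure with an EOC guarantee has $R\lesssim v^{1/4}$.*

(ii) *For some four-point prior with $V\le v$, every such procedure has $R\gtrsim v^{1/4}$.*

Thus the best EOC target can lose a factor of order $v^{-3/4}$.

### 4.2. What If the Loss Function Can Be Tuned?

Section 3 suggests that a suitable loss function might always match the order of the EoS optimum. This is false, even if the modeler may choose the loss function after seeing the prior and may add a cap.

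**Theorem 5 (Worst-case price of the best guarantee).** *Let $\Lambda=\log(1/v)$. For all sufficiently small $v>0$:*

(i) *For every prior with $V\le v$, there are a loss function and an uncapped fixed-precision procedure for it with*
$$R\lesssim v\,\frac{\Lambda}{\log\Lambda}.$$

(ii) *For some five-point prior with $V\le v$, every fixed-precision procedure, with any loss function, any allocation rule, and any cap $T\in[0,\infty]$, has*
$$R\gtrsim v\,\frac{\Lambda}{\log\Lambda}.$$

Both results are proved in Appendix A.4. The loss in (i) is the opportunity cost with an indifference zone. That zone consists of the errors that a nearly optimal EoS procedure itself makes with appreciable probability.

In (ii), one alternative is almost certainly far better than the rest. A lenient target is met before any sampling, and so overlooks the rare configurations in which sampling is valuable. A target strict enough to trigger sampling demands too much evidence in those configurations. They occur at two different scales, so that no single cap suits both.

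## 5. Discussion

These results measure the distinction drawn by Chick, Li, and Hong (2026). With normal priors, the standard fixed-precision rules studied here lose an unbounded factor relative to EoS, however their targets are tuned. That loss comes from the choice of precision measure, and a third-moment guarantee reduces it to a constant factor. With arbitrary priors, an unbounded loss is inherent in fixing a posterior target, although it grows only like a logarithm divided by an iterated logarithm.

The analysis has three limits. It determines orders rather than leading constants, so it does not rank procedures at a given value of $c$. It uses the diffusion model, and indivisible observations would require control of the overshoot of the target. Finally, the lower bounds in Theorem 3 and the exact logarithmic power at $p=2$ are proved only for equal allocation. That last restriction is immaterial for one alternative against a known standard.

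We leave open whether some nonnegative loss function reproduces Chernoff's optimal boundary exactly.

## References

Bickel PJ, Yahav JA (1972) On the Wiener process approximation to Bayesian sequential testing problems. *Proc. Sixth Berkeley Sympos. Math. Statist. Probab.* 1:57–84.

Branke J, Chick SE, Schmidt C (2007) Selecting a selection procedure. *Management Sci.* 53:1916–1932.

Bretagnolle J, Huber C (1979) Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47:119–137.

Chernoff H (1961) Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Sympos. Math. Statist. Probab.* 1:79–91.

Chick SE, Frazier P (2012) Sequential sampling with economics of selection procedures. *Management Sci.* 58:550–569.

Chick SE, Li Z, Hong LJ (2026) Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

DeGroot MH (1970) *Optimal Statistical Decisions* (McGraw-Hill).

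Eckman DJ, Henderson SG (2022) Posterior-based stopping rules for Bayesian ranking-and-selection procedures. *INFORMS J. Comput.* 34:1711–1728.

Harding MO, Kandasamy K (2025) Balancing performance and costs in best arm identification. arXiv:2505.20583.

Jang K, Komiyama J, Yamazaki K (2024) Fixed confidence best arm identification in the Bayesian setting. *Adv. Neural Inform. Processing Systems* 37.

Kiefer J, Sacks J (1963) Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34:705–750.

Komiyama J, Ariu K, Kato M, Qin C (2024) Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.* 49. arXiv:2111.09885.

Lai TL (1988) Nearly optimal sequential tests of composite hypotheses. *Ann. Statist.* 16:856–886.

Lorden G (1967) Integrated risk of asymptotically Bayes sequential tests. *Ann. Math. Statist.* 38:1399–1422.

Ma M, Tzamos C (2023) Buying information for stochastic optimization. *Proc. 40th Internat. Conf. Machine Learning*.

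Schultzberg M, Frånberg M (2026) Bayesian inference procedures for A/B testing: An overview. arXiv:2608.12949.

Schwarz G (1962) Asymptotic shapes of Bayes sequential testing regions. *Ann. Math. Statist.* 33:224–236.

Stucchio C (2015) Bayesian A/B testing at VWO. White paper.

## Appendix A. Proofs and Auxiliary Results

### A.1. Auxiliary results for normal priors

For $i\ne j$, the posterior law of $Y_{ij}=\theta_i-\theta_j$ is normal, with mean $m_{ij}$ and standard deviation $s_{ij}$. Put
$$z_{ij}=m_{ij}/s_{ij},\qquad x_{ij}=|m_{ij}|+s_{ij}.$$
These are evaluated at $\tau$ unless another time is indicated, and we omit subscripts when the pair is fixed. With $y^-=\max\{-y,0\}$, we have $\mathrm{OC}_i=\max_{j\ne i}Y_{ij}^-$, so
$$\max_{j\ne i}\mathrm E_t(Y_{ij}^-)^p\le\mathrm E_t\mathrm{OC}_i^p\le\sum_{j\ne i}\mathrm E_t(Y_{ij}^-)^p.\tag{3}$$
Similarly, $\mathrm P_t(\mathrm{OC}_i>\delta)$ lies between the maximum and the sum of the terms $\Phi(-z_{ij}-\delta/s_{ij})$.

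The posterior precision matrix of the unknown means is the prior precision plus $\mathrm{diag}(n_i/\sigma_i^2)$, where $n_i\le t$ is the sample size of alternative $i$. Hence
$$(1+t)^{-1/2}\lesssim s_{ij}\lesssim1,\qquad\text{and } s_{ij}\asymp(1+t)^{-1/2}\text{ under equal allocation}.\tag{4}$$

For fixed $q\ge1$, we have $\mathrm E_t(Y^-)^q=s^q\phi(z)\int_0^\infty y^qe^{-zy-y^2/2}\,dy$. It follows that
$$\mathrm E_t(Y^-)^q\asymp\begin{cases}x^q\phi(z)z^{-2q-1},&z\ge1,\\ x^q,&z<1.\end{cases}\tag{5}$$
For the second case, note that $Y^-\ge x/2$ whenever $Y\le m-2s$. The same integral gives
$$\mathrm E_t(Y^-)^q\lesssim\bar s^{\,q}\phi(m/\bar s)\qquad\text{if }m\ge0\text{ and }s\le\bar s.\tag{6}$$

**Lemma 6 (Small posterior gaps are rare).** *At every finite stopping time:*

(a) *$\mathrm P(x\le y)\lesssim y$ for all $y>0$, and $\mathrm Ex\lesssim1$.*

(b) *If $h\ge0$ is nonincreasing on $[y,\infty)$ and $0<y\le1$, then*
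$$\mathrm E[h(x);\,x\ge y]\lesssim\sum_{n\ge0:\ 2^ny\le1}2^ny\,h(2^ny).$$

(c) *For every $\bar s>0$, $\mathrm E[\mathrm E_\tau Y^-;\ m\ge0,\ s\le\bar s]\lesssim\bar s^{\,2}$.*

**Proof.** On $\{x\le y\}$ we have $\mathrm P_\tau(|Y|\le y)\ge2\Phi(1)-1$. The prior density of $Y$ is bounded, which gives the first claim in (a). The second follows from $\mathrm E|m|\le\mathrm E|Y|$ and (4).

For (b), apply (a) to each interval $[2^ny,2^{n+1}y)$. Extend the last interval to infinity and bound its probability by $1<2^{n+1}y$.

For (c), inequality (6) bounds the integrand by $C\bar s e^{-x/\bar s}$. Also $\mathrm E[\bar s e^{-x/\bar s}]=\int_0^\infty e^{-y/\bar s}\,\mathrm P(x\le y)\,dy\lesssim\bar s^{\,2}$. ∎

Fix a bounded set $H$ of values of $(\theta_2,\dots,\theta_k)$ that has positive prior probability and on which $\theta_j\le\theta_2-2$ for $j\ge3$. On $H$, the conditional density of $\theta_1$ is bounded below on $[\theta_2-1,\theta_2+1]$.

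**Lemma 7 (Cost of resolving near ties).** *Every procedure satisfies*
$$\mathrm{EOC}/\gamma+\mathrm P(\tau>\gamma^{-2})\gtrsim\gamma,\qquad0<\gamma\le1.$$
*In particular, $\tau\le T$ almost surely implies $\mathrm{EOC}\gtrsim1/(1+T)$.*

**Proof.** Fix a point of $H$ and $y\in[\gamma/2,\gamma]$. Let $P_\pm$ be the laws of the observations up to time $\gamma^{-2}$ when $\theta_1=\theta_2\pm y$. Their Kullback–Leibler divergence is at most $2/\sigma_1^2$. The inequality of Bretagnolle and Huber (1979) states that $P_+(\mathcal A^c)+P_-(\mathcal A)\ge\frac12e^{-\mathrm{KL}(P_+,P_-)}$ for every event $\mathcal A$.

Take $\mathcal A=\{\tau\le\gamma^{-2},D=1\}$ and integrate over $y$ and $H$. This gives $\mathrm P(\mathrm{OC}_D\ge\gamma/2\text{ or }\tau>\gamma^{-2})\gtrsim\gamma$. Markov's inequality proves the first claim, and $\gamma=(1+T)^{-1/2}$ gives the second. ∎

**Lemma 8 (The guarantee usually binds).**

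(a) *There are constants $e_0,M>0$ such that, if $\mathrm{EOC}\le e_0$, then with probability at least $3/4$ we have $\tau>0$, and $z_{Dj}\ge1$ and $1/M\le x_{Dj}\le M$ for all $j\ne D$.*

(b) *Suppose that a fixed-precision procedure for (1) or (2) stops before its cap, if any, with $\tau>0$ and $z_{Dj}\ge1$ for all $j\ne D$. Then its guarantee holds with equality.*

**Proof.** By Lemma 6(a), choose $M$ so that all $x_{ij}$ lie in $[1/M,M]$ with probability at least $7/8$. On that event, if $\tau=0$ or some $z_{Dj}<1$, then $\mathrm E_\tau\mathrm{OC}_D$ is bounded below by a positive constant, by (3) and (5). For small $e_0$, Markov's inequality bounds the probability of this by $1/8$.

In (b), $D$ is the unique leader at $\tau$, and hence also shortly before $\tau$. It was therefore uncertified shortly before $\tau$, and it is certified at $\tau$. Its posterior loss is continuous in time. ∎

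**Lemma 9 (Near ties delay confident stopping).**

(a) *Let $0<\gamma\le1$ and let $g$ be nonincreasing. Let $\mathcal A$ be an event, determined at time $\tau$, on which every $j\ne D$ satisfies $z_{Dj}\ge1$, $m_{Dj}\ge2\gamma$, and $e^{-z_{Dj}^2/16}\le g(x_{Dj})$. Then, for constants $\kappa_0,C>0$,*
$$\mathrm P(\mathcal A^c)\ge\kappa_0\gamma-\mathrm{EOC}-C\gamma\sum_{n\ge0:\ 2^n\gamma\le1}g(2^n\gamma).$$

(b) *Fix $b>0$, let $w$ be sufficiently large, and let $w\le t\le e^w$. Under equal allocation, suppose that $\mathrm{EOC}\le t^{-1/2}$ and that $z_{Dj}\ge\sqrt{bw}$ for all $j\ne D$ on $\{\tau\le t\}$. Then $\mathrm P(\tau>t)\gtrsim\sqrt{w/t}$, with a constant that may depend on $b$.*

**Proof.** The event $\{|\theta_1-\theta_2|\le\gamma,\ (\theta_2,\dots,\theta_k)\in H\}$ has probability at least $\kappa_0\gamma$. On it, either $\mathrm{OC}_D\ge1$ or $|Y_{Dj}|\le\gamma$ for some $j\ne D$. The first possibility has probability at most EOC. On $\mathcal A$,
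$$\mathrm P_\tau(|Y_{Dj}|\le\gamma)\le\frac{2\gamma}{s}\phi(z/2)=\frac{2\gamma(1+z)}{x}\phi(z/2)\lesssim\frac{\gamma\,g(x)}{x}.$$
Sum over pairs and apply Lemma 6(b) with $h(x)=g(x)/x$. This proves (a).

For (b), take $\mathcal A=\{\tau\le t\}$, $g\equiv e^{-bw/16}$, and $\gamma=\kappa\sqrt{w/t}$. By (4), $m_{Dj}\ge2\gamma$ on $\mathcal A$ if the constant $\kappa$ is small. The sum in (a) is $O(we^{-bw/16})$, and $\mathrm{EOC}/\gamma=O(w^{-1/2})$. Both tend to zero as $w\to\infty$. ∎

### A.2. Section 3.1: Moment guarantees

**Proof of Proposition 1.** Guarantee (1) and Jensen's inequality give $\mathrm{EOC}\le\eta$.

Consider a pair $(D,j)$ at time $\tau$, and put $u=x/\eta$. Suppose that $u\ge K$ for a large constant $K$. By (1), (3), and (5), we have $z\ge1$ and $\phi(z)z^{-2p-1}\lesssim u^{-p}$. We claim that
$$z\ge\sqrt{p\log u},\qquad \mathrm E_\tau Y^-\lesssim\eta\left(\frac{\log u}{u}\right)^{p-1}.\tag{7}$$
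The first bound holds because otherwise $\phi(z)z^{-2p-1}\gtrsim u^{-p/2}(\log u)^{-p-1/2}$, which is impossible for large $u$. For the second, use $\mathrm E_\tau Y^-\asymp x\phi(z)z^{-3}$. This is $O(xu^{-p}z^{2p-2})$, which suffices if $z^2\le4p\log u$. For larger $z$ it is $O(xu^{-2p})$, which also suffices.

*Upper bound on EOC, for any allocation.* Pairs with $x<K\eta$ contribute $O(\eta^2)$, by Lemma 6(a) and $\mathrm E_\tau Y^-\le x$. For the other pairs, use (7) and Lemma 6(b). Together,
$$\mathrm{EOC}\lesssim\eta^2\sum_{0\le n\le\log_2(1/\eta)}2^{n(2-p)}(n+1)^{p-1}\lesssim e_p(\eta).$$
This step uses only the guarantee (1), and not the time at which the procedure stops.

*Upper bound on $\mathrm E\tau$, for equal allocation.* At time $t$, all $s_{ij}\le\bar s=C/\sqrt t$. By (3) and (6), a leader $i$ is certified unless $\bar s\gtrsim\eta$ and some $m_{ij}\lesssim\bar s\log^{1/2}(e+\bar s/\eta)$. Lemma 6(a), at the deterministic time $t$, gives
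$$\tau\le C\eta^{-2},\qquad\mathrm P(\tau>t)\lesssim t^{-1/2}\log^{1/2}\!\left(e+\frac1{\eta^2t}\right).\tag{8}$$
Integrating over $t$ gives $\mathrm E\tau\lesssim1/\eta$.

*Lower bound on $\mathrm E\tau$, for any allocation.* Choose $K_1\ge\max\{1,4/\kappa_0\}$ and then $K\ge4K_1$. Apply Lemma 9(a) with
$$\gamma=K_1\eta,\qquad\mathcal A=\{x_{Dj}\ge K\eta\text{ for all }j\ne D\},\qquad g(x)=\max\{x/\eta,K\}^{-p/16}.$$
Its hypotheses hold by (7), because $m\ge x/2$ when $z\ge1$. The sum in the lemma is $O(K^{-p/16}\log K)$. For large $K$, we obtain $\mathrm P(\mathcal A^c)\ge\kappa_0\gamma/2$. On $\mathcal A^c$, some $s_{Dj}<K\eta$, so $\tau\gtrsim\eta^{-2}$ by (4). Thus $\mathrm E\tau\gtrsim1/\eta$.

*Lower bound on EOC, for any allocation.* Suppose that $\mathrm{EOC}\le e_0$. On the event in Lemma 8(a), the guarantee binds. By (3) and (5), some pair $(D,j)$ then has $\phi(z)z^{-2p-1}\asymp\eta^p$. For that pair, $z^2\gtrsim\log(e+1/\eta)$ and $\mathrm E_\tau Y^-\gtrsim\eta^pz^{2p-2}$. Hence, for every $\eta>0$,
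$$\mathrm{EOC}\gtrsim\min\{1,\ \eta^p\log^{p-1}(e+1/\eta)\}.\tag{9}$$

*Remaining lower bounds, for equal allocation.* For $p>2$, (8) and Lemma 7 give $\mathrm{EOC}\gtrsim\eta^2$.

Let $p=2$ and $\lambda\le t\le1/\eta$. On $\{\tau\le t\}$ we have $x_{Dj}\gtrsim\eta^{1/2}$ by (4), so $z_{Dj}\gtrsim\sqrt\lambda$ by (7). Lemma 9(b) with $w=\lambda$, together with (8), gives $\mathrm P(\tau>t)\asymp\sqrt{\lambda/t}$. Therefore, for a large constant $B$,
$$\mathrm P(t<\tau\le Bt)\gtrsim\sqrt{\lambda/t},\qquad\lambda\le t\le1/(B\eta).$$
On this event the guarantee binds, by Lemma 8(b). Some pair thus has $x^2\phi(z)z^{-5}\gtrsim\eta^2$, and for that pair
$$\mathrm E_\tau Y^-\gtrsim\eta^2z^2/x\asymp\eta^2z/s\gtrsim\eta^2\sqrt{\lambda t}.$$
Each interval $(t,Bt]$ therefore contributes at least a constant times $\eta^2\lambda$ to EOC. The range contains order $\lambda$ disjoint intervals of this form, so $\mathrm{EOC}\gtrsim\eta^2\lambda^2$. ∎

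**Proof of Theorem 2.** Lemma 7 and Markov's inequality give $\mathrm{EOC}+\gamma^3\mathrm E\tau\gtrsim\gamma^2$. Taking $\gamma=c^{1/3}$ gives $V\gtrsim c^{2/3}$. Proposition 1 with $p=3$ and $\eta=c^{1/3}$ gives the reverse bound.

For a budget $T\ge1$, Lemma 7 gives $\mathrm{EOC}\gtrsim1/T$. Equal allocation and selection of a leader give $\mathrm{EOC}\lesssim1/T$, by Lemma 6(c). Budgets below $1$ have EOC bounded away from zero. Minimizing $cT+1/T$ gives $V_{\rm bud}\asymp c^{1/2}$.

By (9), targets $\eta$ that are bounded away from zero have costs bounded away from zero. For small $\eta$, minimizing $c/\eta+e_p(\eta)$ gives the stated orders of $V_p$. For arbitrary allocations and $p\le2$, minimize the lower bound $c/\eta+\eta^p\lambda^{p-1}$. For $p>2$, use $R\ge V$. ∎

### A.3. Section 3.2: Indifference zones and caps

**Proof of Theorem 3.** For the PGS guarantee, put $\zeta=\Phi^{-1}(1-\alpha)$ and $T=\zeta^2/\delta^2$, with $T=\infty$ if $\delta=0$. At stopping,
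$$z_{Dj}\ge\zeta-\delta/s_{Dj}\qquad\text{for all }j\ne D.\tag{10}$$
Conversely, if $\alpha$ is small, then $k\Phi(-2\zeta)\le\alpha$. A leader $i$ is then certified once $z_{ij}+\delta/s_{ij}\ge2\zeta$ for all $j\ne i$. By (4) and Lemma 6(a),
$$\tau\le CT,\qquad\mathrm P(\tau>t)\lesssim\zeta/\sqrt t.\tag{11}$$

*Upper bounds.* Use the leader rule and set $T=c^{-2/3}L^{-1/3}$.

For PGS, take $\alpha=c^2$, so that $\zeta^2\sim4L$, and $\delta=\zeta/\sqrt T$. Then (11) gives $\mathrm E\tau\lesssim\sqrt{LT}$. Pairs with $s\le4/\sqrt T$ contribute $O(1/T)$ to EOC, by Lemma 6(c). All other pairs have $z\ge3\zeta/4$ by (10), and contribute $O(\phi(3\zeta/4))=O(c)$.

For the capped EOC guarantee, take $\eta=c$ and select a leader at the cap $T$. Then (8), used for $t<T$, gives $\mathrm E\tau\lesssim\sqrt{LT}$. Lemma 6(c) gives $\mathrm{EOC}\lesssim c+1/T$.

In both cases, $R\lesssim c\sqrt{LT}+1/T\asymp c^{2/3}L^{1/3}$.

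*Lower bounds.* We may assume that $R\le c^{3/5}$, since otherwise the bound already holds. Put $t=\min\{\kappa T,1/c\}$ for a small constant $\kappa\in(0,1)$. We show in both cases that
$$\mathrm{EOC}\gtrsim\frac1{1+T},\qquad z_{Dj}\gtrsim\sqrt L\ \text{ for all }j\ne D\text{ on }\{\tau\le t\}.\tag{12}$$
The first bound implies $T\gtrsim c^{-3/5}$.

For PGS, on the event in Lemma 8(a), some pair has $\Phi(-z)\ge\alpha/k$. For that pair, $\mathrm E_\tau Y^-\gtrsim\phi(z)z^{-3}\gtrsim\Phi(-z)^2\gtrsim\alpha^2$. Hence $\alpha\lesssim c^{3/10}$ and $\zeta\gtrsim\sqrt L$. Now (11) and Lemma 7 give the first bound in (12). On $\{\tau\le t\}$, (4) gives $s_{Dj}\ge2/\sqrt T$ if $\kappa$ is small. Then $z_{Dj}\ge\zeta/2$ by (10).

For the capped EOC guarantee, Lemma 7 gives the first bound directly. Therefore $\mathrm P(\tau=T)\le R/(cT)\lesssim c^{1/5}$. By Lemma 8, the guarantee binds with probability at least $1/2$, so $\eta\le2c^{3/5}$. On $\{\tau\le t\}$, (4) gives $x_{Dj}/\eta\gtrsim c^{-1/10}$, and (7) gives the second bound.

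We have $L\le t\le e^L$ and $\mathrm{EOC}\le c^{3/5}\le t^{-1/2}$. Lemma 9(b) with $w=L$ now gives
$$c\,\mathrm E\tau\ge ct\,\mathrm P(\tau>t)\gtrsim c\sqrt{Lt}.$$
The case $t=1/c$ would contradict $R\le c^{3/5}$. Hence $t=\kappa T$, and
$$R\gtrsim c\sqrt{LT}+1/T\gtrsim c^{2/3}L^{1/3}.\qquad∎$$

### A.4. Section 4: Arbitrary priors

Recall that $c=\sigma=1$. A *batch of size $n$* takes $n/k$ fresh observations from each alternative and selects the largest fresh sample mean. Its opportunity cost is at most twice the largest absolute estimation error. Its expected opportunity cost is therefore at most $C/\sqrt n$ for every $\theta$.

For the lower bounds, label the alternatives so that $\sigma_1=1$, and let $\theta_2=\dots=\theta_k=0$ be known. Index the observations of alternative 1 by its own sample size, so that $X_n=\theta_1n+W_n$. Observations of the other alternatives provide only independent randomization. Let $N\le\tau$ be the final sample size of alternative 1. It suffices to construct priors with $V\lesssim v$, because $v$ can then be rescaled by a constant.

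**Proof of Proposition 4.** (i) Follow the allocation of a procedure with $R\le2v$ until it would stop, and then take successive batches of size $C/\eta^2$. Throughout, stop as soon as the posterior EOC of a leader is at most $\eta$.

By Markov's inequality, the batches are reached with probability at most $2v/\eta$. Choose $C$ so that each batch's selection has expected opportunity cost at most $\eta/2$ for every $\theta$. A leader has no larger posterior EOC than that selection. So each batch ends the procedure with conditional probability at least $1/2$. Hence $R\lesssim v+\eta+v/\eta^3$, and we take $\eta=v^{1/4}$.

(ii) Let $\delta=v^{1/4}$ and $\rho=\delta^3$. Give $\theta_1$ mass $\rho$ at each of $\pm\delta$ and mass $1/2-\rho$ at each of $\pm A$, where $A$ is sufficiently large given $v$. Taking $v$ observations and selecting by sign costs at most $v+\rho\delta+A\Phi(-A\sqrt v)\lesssim v$.

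The posterior EOC of a leader is continuous in time and starts above $\delta/10$. So if $\eta>\delta/10$, then $R\ge\delta/10$.

Suppose that $\eta\le\delta/10$, and work under $\theta_1=\delta$. The posterior EOC of a leader is a weighted average of
$$\frac{A}{1+e^{2A|X_n|}}\qquad\text{and}\qquad\frac{\delta}{1+e^{2\delta|X_n|}},$$
whose weights are the posterior probabilities of $|\theta_1|=A$ and $|\theta_1|=\delta$. For a small constant $\kappa\le1$, we have $\delta|X_n|\le1/2$ for all $n\le\kappa/\delta^2$ with probability at least $3/4$. On this event and time interval, the second term exceeds $\delta/4$, and the posterior odds of $|\theta_1|=A$ are at most $\rho^{-1}e^{A|X_n|-A^2n/2}$.

By Brownian scaling, the following hold with probability tending to one as $A\to\infty$:

- For all $n\le A^{-2}\log A$, we have $A|X_n|\le\frac14\log A$. The first term then exceeds $\delta$.
- For all $n\ge A^{-2}\log A$, we have $|X_n|\le An/4$. The bound on the odds is then at most $\rho^{-1}A^{-1/4}\le1$.

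Thus, with probability at least $1/2$, the posterior EOC exceeds $\delta/8>\eta$ for all $n\le\kappa/\delta^2$. It follows that $R\ge\rho\kappa/(2\delta^2)=\kappa\delta/2$. ∎

**Proof of Theorem 5(i).** Take a procedure with $R\le2v$. If it has not stopped by time $1$, which has probability at most $2v$, finish with a batch of size $1$. The resulting procedure $\pi$ uses at most $2$ observations and has total cost $O(v)$. Let $q_i(\theta)$ be its probability of selecting $i$ given $\theta$, and let $\bar n(\theta)\le2$ be its expected sample size. Then
$$\mathrm E\,\bar n(\theta)+\mathrm E\sum_i\mathrm{OC}_i\,q_i(\theta)\lesssim v.\tag{13}$$
Set $\varepsilon=\Lambda^{-1/2}$ and define
$$\ell(\theta,i)=\frac{\mathrm{OC}_i}{v}\,\mathbf 1\{q_i(\theta)\le\varepsilon\}.$$
By (13), every procedure that selects a certified alternative satisfies
$$\mathrm{EOC}\le v+\mathrm E\sum_i\mathrm{OC}_i\,\mathbf 1\{q_i(\theta)>\varepsilon\}\lesssim v/\varepsilon=v\sqrt\Lambda.\tag{14}$$

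For the allocation rule, run copies of $\pi$ one after another on fresh observations. Stop as soon as any alternative is certified, and select it. The first such time is attained, because posterior expectations are right-continuous.

Given $\theta$, the copies are independent. Among the first $kr$ copies, some alternative $\widehat D_r$ is selected at least $r$ times. If $q_i(\theta)\le\varepsilon$, then
$$\mathrm P(\widehat D_r=i\mid\theta)\le\binom{kr}{r}q_i(\theta)^r\le ek\,q_i(\theta)\,(ek\varepsilon)^{r-1}.$$
With (13), this gives $\mathrm E\,\ell(\theta,\widehat D_r)\lesssim(ek\varepsilon)^{r-1}$. Let $\mathcal U_r$ be the event that the procedure has not stopped after $kr$ copies. On $\mathcal U_r$, the posterior loss of $\widehat D_r$ exceeds $1$. Markov's inequality gives $\mathrm P(\mathcal U_r)\lesssim(ek\varepsilon)^{r-1}$.

The next $k$ copies contribute at most $k\,\mathrm E[\bar n(\theta);\mathcal U_r]$ to $\mathrm E\tau$. We bound this both by (13) and by $2k\,\mathrm P(\mathcal U_r)$. For small $v$, we have $ek\varepsilon\le\Lambda^{-1/4}$. Hence
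$$\mathrm E\tau\lesssim v+\sum_{r\ge1}\min\{v,\ \Lambda^{-(r-1)/4}\}\lesssim v\,\frac{\Lambda}{\log\Lambda}.$$
Adding (14) completes the proof. ∎

**Proof of Theorem 5(ii).** Set
$$\delta_1=\Lambda^{1/3},\qquad\delta_2=\Lambda,\qquad\rho_j=\frac{v\,\delta_j^2}{\log\Lambda}\quad(j=1,2).$$
Give $\theta_1$ mass $\rho_j$ at each of $\pm\delta_j$. Put the remaining mass at a value $A>0$ that is sufficiently large given $v$.

*The EoS value is $O(v)$.* Let $n_j=96\delta_j^{-2}\log\Lambda$, and use fresh observations of alternative 1 in three steps.

1. Take $v$ observations, and select alternative 1 if their mean exceeds $A/2$.
2. Otherwise take $n_2$ observations, and select by sign if their mean exceeds $\delta_2/2$ in absolute value.
3. Otherwise take $n_1$ observations and select by sign.

The first step costs $v$. The expected cost of its classification errors tends to zero as $A\to\infty$.

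Under $\pm\delta_2$, the second step fails to make the correct selection with probability at most $e^{-n_2\delta_2^2/8}=\Lambda^{-12}$. Under $\pm\delta_1$, since $\delta_1\le\delta_2/4$, the last two steps make an error with probability at most $2e^{-n_2\delta_2^2/32}+e^{-n_1\delta_1^2/2}\le3\Lambda^{-3}$. So the total cost of these two steps under $\pm\delta_j$ is $O(n_j)$. Because $\rho_jn_j=96v$, we obtain $V\lesssim v$.

*Every fixed-precision procedure costs more.* Suppose that one has
$$R<\frac{v\Lambda}{40\log\Lambda}.\tag{15}$$
Since $\rho_j\delta_j\ge v\Lambda/\log\Lambda$, its error probability is below $1/10$ under each of $\pm\delta_1,\pm\delta_2$.

First consider the cap. By the Neyman–Pearson lemma, the error probabilities under $\pm\delta_1$ sum to at least $2\Phi(-\delta_1\sqrt T)$. As $\Phi(-1)>1/10$,
$$T>\delta_1^{-2}>n^*:=\frac{\Lambda}{20\delta_2^2}.$$

Next consider the loss. Alternative 1 is the leader at time $0$. It cannot be certified then, since the procedure would have to stop without data. It is best unless $\theta_1\in\{-\delta_1,-\delta_2\}$. Writing $\ell_j$ for the loss of selecting it when $\theta_1=-\delta_j$, we therefore have $\rho_1\ell_1+\rho_2\ell_2>1$. Fix $j$ with $\rho_j\ell_j>1/2$. Then selecting alternative 1 before the cap requires
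$$\mathrm P_\tau(\theta_1=-\delta_j)<2\rho_j.\tag{16}$$

Now work under $\theta_1=\delta_2$, with $o(1)$ referring to $v\downarrow0$. The laws of $(X_n)_{n\le v}$ under $\pm\delta_2$ differ in total variation by at most $\delta_2\sqrt v=o(1)$. So $\{D=1,\ N\le v\}$ has probability at most $1/10+o(1)$. Consequently, $\{D=1,\ N>v\}$ has probability at least $4/5-o(1)$.

Let $f_y(n)=\exp(yX_n-y^2n/2)$ be the likelihood of $\theta_1=y$. For $|y|\le\delta_2$ and $n\le n^*$,
$$|\log f_y(n)|\le\frac{3\Lambda}{40}+\delta_2\max_{n'\le n^*}|W_{n'}|.$$
The last term is $O_{\mathrm P}(\sqrt\Lambda)$. With probability $1-o(1)$, all these likelihoods therefore lie in $[v^{1/10},v^{-1/10}]$.

Also $\sup_{n\ge v}X_n/n$ is almost surely finite. For sufficiently large $A$, we thus have $f_A(n)\le v$ for all $n\ge v$ with probability $1-o(1)$. On these two events, for all $n\in[v,n^*]$, the posterior probability of $-\delta_j$ is at least
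$$\frac{\rho_j\,v^{1/10}}{v+4\rho_2\,v^{-1/10}}>2\rho_j,$$
where the last inequality holds for small $v$ because $\rho_2=v\Lambda^2/\log\Lambda$.

Hence (16) fails throughout $[v,n^*]$. With probability at least $4/5-o(1)$, the procedure therefore either has $N>n^*$ or reaches its cap. In both cases $\tau\ge n^*$. For small $v$,
$$R\ge\mathrm E\tau\ge\frac{\rho_2n^*}{2}=\frac{v\Lambda}{40\log\Lambda},$$
which contradicts (15). ∎
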